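\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Regret--Communication Tradeoff of\\ Cooperative Sparse Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents who face the same linear contextual bandit with an $s_0$-sparse parameter in dimension $d$, and who may exchange $NB$ bits in total. The Cooperative Thresholded Lasso of Barghi, Cheng and Maghsudi has a per-agent regret bound with leading term $s_0\sqrt T\log T$, which does not improve with $N$. Under their assumptions we determine the optimal leading term up to a constant factor. For a fixed number of arms, in the high-dimensional regime, and for $B\ge s_0\,\mathrm{polylog}(dNT)$, it is
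\[
\sqrt{s_0T}\,\Big(\sqrt{\tfrac{\log d}{N}}+\mu\Big),\qquad\text{where}\qquad \mu^2\exp\big(\mu^2+\mu\sqrt{\log(eN)}\big)=\frac d{NB}.
\]
The upper bound comes from a distributed coordinate descent that needs neither $s_0$ nor a minimum signal strength. The lower bound holds for all interactive protocols. In particular, $d^{1-\epsilon}$ bits in total save at most a constant factor over silence, and for $N\ge\log^2d$ the regret of fully pooled data requires $\Theta(d/\log d)$ bits per agent, even when $T\ll d$.
\end{abstract}

\section{Introduction}
Agents who face the same bandit can learn faster by sharing what they observe. If $N$ agents pool all their data, the regret of each should fall by a factor $\sqrt N$. With high-dimensional contexts, pooling is expensive. When only $s_0\ll d$ features affect the reward, one may hope that messages of size about $s_0$ suffice.

Barghi, Cheng and Maghsudi \cite{BCM} pursue this idea. Their agents exchange the supports of thresholded Lasso estimates, which takes $O(s_0\log T)$ indices each. With the dependence on $s_0$, $T$ and the number of arms $K$ written out, their main theorem bounds the regret of an agent by
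\begin{equation}\label{eq:old}
O\big(s_0^2\log d+Ks_0\sqrt T\log T\big).
\end{equation}
This shows no gain from cooperation. Its proof also uses a lower bound on the nonzero coefficients that the statement omits (Remark~\ref{rem:betamin}).

We determine how much cooperation can gain for a given number of bits. Our contributions are the following.
\begin{itemize}
\item \textbf{The NVL Algorithm:} The Nominate-and-Verify Lasso runs coordinate descent on the pooled Lasso objective without transmitting full gradients. Agents occasionally nominate a coordinate, and a sequential poll decides whether to update it. The algorithm obeys a hard budget that counts both directions, and it communicates after only $O(\log(eN))$ of the $T$ rounds.
\item \textbf{Regret Bound:} Under the five assumptions of \cite{BCM} and no signal condition, the leading term of the regret is $\rho\sqrt{\min\{K,s_0\}s_0T}$ (Theorem~\ref{thm:upper}). The factor $\rho$ decreases from $\sqrt{\log(dNT)}$ to $\sqrt{\log(dNT)/N}$ as the budget grows. If the signal condition does hold, a simpler protocol attains $\sqrt{s_0T\log(K)/N}$ with essentially the budget of \cite{BCM} (Theorem~\ref{thm:strong}).
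\item \textbf{Optimality:} No protocol improves the dependence on $s_0,d,N,T$ and $B$ by more than a constant factor (Theorem~\ref{thm:lower}), in the range given in Corollary~\ref{cor:minimax}. The tradeoff has three regimes, and only one follows the familiar law $\sqrt{d/(NB)}$.
\end{itemize}

\subsection{Related Works}
For a single agent, Oh, Iyengar and Zeevi \cite{Oh} introduced the symmetry and balance conditions used here. They obtain regret $s_0\sqrt{T\log(dT)}$ under compatibility and $\sqrt{s_0T\log(dT)}$ under a restricted eigenvalue condition. Ren and Zhou \cite{Ren} obtain $\sqrt{s_0T}$ up to logarithms with few batches. Ariu, Abe and Prouti\`ere \cite{Ariu} remove $\log d$ from the leading term under a minimum signal condition. Margin conditions, which we do not impose, allow polylogarithmic regret \cite{Ariu,LHO}.

For distributed linear bandits without sparsity, see \cite{WHCW,Amani,Yang}. Amani et al.\ \cite{Amani} show that order $dN$ bits are needed for optimal regret with stochastic contexts. Salgia and Zhao \cite{SZ} use sparsity to save communication when the agents can design their own actions. Our lower bound limits such savings when the contexts are random and private. A federated Lasso bandit with forced exploration appears in \cite{Fedego}. We know of no earlier matching bounds for the regret of sparse contextual bandits as a function of the budget.

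The closest results concern distributed estimation. Braverman et al.\ \cite{BGMNW}, following Shamir \cite{Shamir}, find the tradeoff for sparse Gaussian means up to logarithmic factors. For sparse regression with $n<d$ samples per machine, they ask whether order $n$ or order $d$ bits per machine are needed. The standard methods \cite{LLST,WKSZ} send $d$ numbers. Acharya et al.\ \cite{ACST} give sharp rates for sparse product distributions with one sample per user, where the law $\sqrt{d/(NB)}$ is exact. Amiraz, Krauthgamer and Nadler \cite{AKN} discovered that rare votes from many machines can recover the support of a sparse normal mean with $o(d)$ bits, and they left the optimality of their tradeoff open. Fonseca and Nadler \cite{FN} extend voting to regression under a minimum signal condition. Our nomination step builds on this idea. We make it work for correlated designs, unknown noise laws and arbitrarily weak coefficients, and we prove a matching converse.

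We also use several standard tools: pathwise and randomized coordinate descent \cite{FHHT,RT}, sequential elimination \cite{EMM,ACST}, betting products \cite{WR}, and Maurey's sparsification argument as in \cite{Oliveira}. The lower bound follows the information-complexity outline of \cite{Shamir,BGMNW}, with a different treatment of unbounded likelihood ratios.

Section~\ref{sec:problem} gives the model, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:analysis} the guarantees. The appendices contain the proofs.

\section{Problem Formulation}\label{sec:problem}
\subsection{Model and Notation}
Let $K,T\ge2$ and $d\ge3$. In round $t\in[T]$, agent $i\in[N]$ sees a list $\mathcal A_t^i$ of $K$ vectors in $\mathbb R^d$. The lists are drawn from an unknown law $p_A$, independently of each other and of the past. The agent picks $A_t^i\in\mathcal A_t^i$ and receives
\[
y_t^i=\ip{A_t^i}{\theta^*}+\omega_t^i .
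\]
Given the past and the current contexts and actions, the noises are independent across agents, centered and $\sigma$-sub-Gaussian. The law of $\omega_t^i$ may depend on what agent $i$ has seen and done. The support $S$ of $\theta^*$ has unknown size $s_0\ge1$. The regret of agent $i$ is
\[
R_i(T)=\sum_{t=1}^T\E\Big[\max_{A\in\mathcal A_t^i}\ip{A-A_t^i}{\theta^*}\Big].
\]

Between rounds, the agents may exchange bits interactively, with a server or with each other. They have public and private randomness. The earlier bits and the public randomness determine who sends the next bit to whom, and when an exchange ends. A protocol has \emph{budget} $B$ if, on every input, at most $NB$ bits are sent over all links and all rounds.

\paragraph{Notation}
We write $\norm x_M^2=x^\top Mx$, $\norm M_{\max}=\max_{j,j'}|M_{jj'}|$, $x_\pm=\max\{\pm x,0\}$ and $\Delta=\theta-\theta^*$. Put
\[
\Lambda=\log(dNT),\qquad w=\sqrt{\log(eN)},\qquad \Psi(z)=z^2e^{z^2+zw},
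\]
so that $1\le w^2\le\Lambda$. Define $\mu_B>0$ and $\rho$ by
\begin{equation}\label{eq:rho}
\Psi(\mu_B)=\frac d{NB},\qquad \rho=\min\Big\{\sqrt\Lambda,\ \sqrt{\Lambda/N}+\mu_B\Big\},
\end{equation}
with $\mu_0=\infty$. Solving for $\mu_B$ in terms of $x=d/(NB)$ gives, up to absolute constants,
\begin{equation}\label{eq:regimes}
\mu_B\asymp\begin{cases}
\sqrt x, & x\le w^{-2},\\
\log(exw^2)/w, & w^{-2}\le x\le eN,\\
\sqrt{\log x}, & x\ge eN.
\end{cases}
\end{equation}

\subsection{Assumptions}
We use the assumptions of \cite{BCM}, which come from \cite{Oh,Ariu}. Let $(A_1,\dots,A_K)\sim p_A$ and $\Sigma=\frac1K\sum_k\E[A_kA_k^\top]$.

\begin{assumption}[Boundedness]\label{a1}
$\norm{A_k}_\infty\le s_A$ for all $k$, and $\norm{\theta^*}_1\le s_1$.
\end{assumption}
\begin{assumption}[Compatibility]\label{a2}
There is $\phi_0>0$ such that $\phi_0^2\norm{x_S}_1^2\le s_0\norm x_\Sigma^2$ whenever $\norm{x_{S^c}}_1\le3\norm{x_S}_1$.
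\end{assumption}
\begin{assumption}[Relaxed symmetry]\label{a3}
There is $\nu\ge1$ such that $p_A(\mathcal A)\le\nu\,p_A(-\mathcal A)$ for all $\mathcal A$.
\end{assumption}
\begin{assumption}[Balanced covariance]\label{a4}
There is $C_b\ge1$ with the following property. For any $\theta$, order the arms as $A_{(1)},\dots,A_{(K)}$ by increasing $\ip{A_k}\theta$, breaking ties uniformly at random. Then, for $1<k<K$,
\[
\E[A_{(k)}A_{(k)}^\top]\preceq C_b\,\E[A_{(1)}A_{(1)}^\top+A_{(K)}A_{(K)}^\top].
\]
\end{assumption}
In the absence of ties, this is the condition of \cite{Oh,BCM} summed over permutations. It is required for every $\theta$ because it is applied at the current estimate, both here and in the Gram matrix lemmas on which \cite{BCM} relies.
\begin{assumption}[Sparse positive definiteness]\label{a5}
There is $\alpha>0$ such that $\norm x_\Sigma^2\ge\alpha\norm x_2^2$ whenever $\norm{x_{S^c}}_0\le4\nu C_bs_0/\phi_0^2$.
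\end{assumption}

The letters $C,c$ denote positive constants that depend only on $s_A,\phi_0,\nu,C_b,\alpha$, and $C_1$ denotes an absolute constant. All three may change from line to line. We put $\Lambda'=\Lambda+\log(1+s_As_1/\sigma)$.

\section{Algorithm}\label{sec:alg}
NVL takes as input $d,N,T,B,\sigma,s_A$ and a sufficiently large absolute constant $c_0$. In the algorithm and its analysis we divide contexts by $s_A$ and rewards by $\sigma$, and rescale $\theta^*$ and $\Sigma$ accordingly. Contexts then lie in $[-1,1]^d$ and the noise is $1$-sub-Gaussian. The constants in the assumptions keep their original values, and the theorems are stated in the original units.

Time is cut into epochs of lengths $2,4,8,\dots$. Within an epoch each agent plays greedily for a frozen estimate, initially $0$, and breaks ties uniformly at random. The epochs that end before round $T$ are numbered \emph{backwards} by $k=0,1,\dots$. At the end of epoch $k$, each agent splits the $2n$ samples $(x,y)$ of that epoch into a first and a second half. We put $u=n^{-1/2}$ and $\rho_k=2^{k/4}\rho$.

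Estimates are computed on a grid. Given a mesh $h$ and a set of samples, let $\lambda=88h$, let $\mathcal L(\theta)$ be the average of $\frac12(y-\ip x\theta)^2$, and put
\[
F=\mathcal L+\lambda\norm\cdot_1,\qquad g=-\nabla\mathcal L(\theta),\qquad v_j(\gamma)=\operatorname{dist}\big(\gamma,\lambda\,\partial|\theta_j|\big).
\]
Thus $v_j(g_j)$ is the violation of the $j$th optimality condition. For $\theta\in h\mathbb Z^d$, a \emph{step at $j$ with estimate $\gamma$} adds to $\theta_j$ a number $q\in h\mathbb Z$ that maximizes
\begin{equation}\label{eq:step}
\gamma q-h|q|-q^2/2-\lambda(|\theta_j+q|-|\theta_j|).
\end{equation}
The \emph{local solver} starts at $0$. While some $j$ has $v_j(g_j)\ge4h$, it makes a step at $j$ with estimate $g_j$.

\subsection{Centralized Framework with a Server Node}
\noindent\textbf{Algorithm 1 (NVL, update at the end of epoch $k$).}
\begin{enumerate}
\item If $\rho=\sqrt\Lambda$ or $\rho_k\ge2\sqrt\Lambda$, the epoch is \emph{silent}. Each agent runs the local solver on its second half with mesh $c_0u\sqrt\Lambda$ and adopts the result. The remaining items are skipped.
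\item Let $R\ge0$ be the least integer with $2^R\rho_k\ge\sqrt\Lambda$. Put $h_r=c_0u2^r\rho_k$ and $\lambda_r=88h_r$. Agent 1 runs the local solver on its second half with mesh $h_R$. The result, called the \emph{pilot}, is broadcast and becomes the common iterate $\theta$.
\item For $r=R-1,\dots,0$, run \emph{stage} $r$ with
\[
h=h_r,\quad\lambda=\lambda_r,\quad z=2^{7r/8}\rho_k,\quad a=1+z^2+zw,\quad\eta=(z+w)/4 .
\]
The stage makes $D=d\lceil2^{r/8}\rceil$ \emph{visits} to public, independent, uniform coordinates. A visit to $j$ uses fresh private randomness and has three parts.
\begin{enumerate}
\item \emph{Nomination} (only if $\theta_j=0$ and $zw\ge1$). Agent $i$ computes over its first half
\[
W_{ij}^\pm(\theta)=\prod_{(x,y)}\max\big\{\tfrac12,\ 1\pm\eta u\,x_j(y-\ip x\theta)\big\}.
\]
It nominates the visit with probability $\min\{1,\pi_i\}$, where
\[
\pi_i=N^{-1}\big(W_{ij}^+(\theta)+W_{ij}^-(\theta)\big)e^{-\eta(\lambda+9h)/u}.
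\]
If nobody nominates, the visit ends.
\item \emph{Verification.} Let $m_0=\lceil a/(3z^2)\rceil$ if $\theta_j=0$, and $m_0=\lceil\Lambda/z^2\rceil$ otherwise. Let $m_l=\min\{N,2^lm_0\}$. At level $l=0,1,\dots$ the server polls those of the first $m_l$ agents who have not yet reported. Agent $i$ reports the $j$th coordinate $g_{ij}$ of the negative gradient of its second-half loss, rounded without bias to a neighboring multiple of $u$. Let $\hat g_l$ be the mean of the $m_l$ reports. The visit is \emph{rejected}, and ends, if $v_j(\hat g_l)<(5+2^{-l/4})h$. It is \emph{accepted} if it passes the first level with $m_l=N$.
\item \emph{Update.} After an accepted visit, the server makes a step at $j$ with the last $\hat g_l$ as estimate, and broadcasts it.
\end{enumerate}
\item All agents adopt $\theta$.
\end{enumerate}

In every stage $\sqrt{\Lambda/N}\le z\le\sqrt\Lambda$. Hence $a/z^2\le N+1+\sqrt N\le3N$, and both choices of $m_0$ are at most $N$. If $R\ge1$, the preceding epoch, if any, was not silent. All agents therefore collected their current samples with the same estimate.

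\paragraph{Encoding}
An integer $q$ is sent with a prefix code of length $O(\log(2+|q|))$. A poll states the number of visits since that agent was last polled. An update states the visit number and $q/h$. For nominations, each agent draws its randomness in advance and announces the distance to the next visit that it would nominate under the current $\theta$, or to the end of the stage. It does so at the start of the stage, after each accepted visit, and, when prompted, after each rejected visit that it nominated. A visit that ends for lack of nominations thus needs no message.

\paragraph{Allowances}
A pilot may use $NB/(160w^4)$ bits. Stage $r$ of epoch $k$ may use
\begin{equation}\label{eq:allow}
\frac{NB}{160}\big(2^{-(k+r)/8}+w^{-4}\big)
\end{equation}
bits, and a broadcast is charged once per recipient. The exchange for an epoch stops if the next bit, or the next complete broadcast, would overrun its allowance. The agents then adopt the last common iterate of that exchange, or $0$ if there is none.

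Since $\rho\ge\sqrt{\Lambda/N}$, at most $5w^2$ epochs are not silent, and there are at most $3w^4$ stages in all. Also $\sum_{k,r\ge0}2^{-(k+r)/8}<146$. Hence NVL has budget $B$.

\begin{remark}
A rule that nominates large gradients would have a false alarm rate that depends on the unknown tails of the noise. The product $W_{ij}^\pm(\theta^*)$ would have mean exactly one without its truncation, whatever the noise law, so it needs no such calibration. The verification thresholds decrease with the level. A late rejection then forces two consecutive estimates to disagree, which is unlikely wherever the true gradient lies.
\end{remark}

\subsection{Decentralized Peer-to-Peer Framework}
On a connected graph of diameter $\mathsf D\ge1$, agent 1 acts as the server. Each bit is relayed along a shortest path with an address of $O(w^2)$ bits, so the traffic grows by a factor of at most $C_1\mathsf Dw^2$. Unlike the gossip scheme of \cite{BCM}, this uses several hops between two rounds.

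\section{Performance Analysis}\label{sec:analysis}
\subsection{Centralized Framework}
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a5} hold, and suppose that $B=0$ or $B\ge Cs_0w^4\Lambda'$. Then NVL has budget $B$, and every agent satisfies
\[
R_i(T)\le Cs_1\big(s_0^2\Lambda+w^4\big)+C\sigma\rho\sqrt{\min\{K,s_0\}\,s_0T},
\]
with $\rho$ as in \eqref{eq:rho}.
\end{theorem}

\begin{proof}[Proof outline]
Fix an epoch with $n\ge n_0:=C(s_0^2\Lambda+w^4)$ and condition on its past. The proof has four ingredients, established in Appendix~\ref{app:lemmas}.
\begin{itemize}
\item \textbf{Geometry of the Empirical Gram Matrices:}
For a set $I$ of agents and one of the two halves, let $H_I$ and $\xi_I$ be the averages of $xx^\top$ and $x\omega$ over these $n|I|$ samples, and let $\Gamma_I=\E H_I$. Fix a large absolute constant $C_0$. Let $\G$ be the event that, for both halves and every $I$ of the form $\{i\}$ or $[m]$,
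\[
\norm{H_I-\Gamma_I}_{\max}\le C_0u\sqrt{\Lambda/|I|},\qquad\norm{\xi_I}_\infty\le C_0u\sqrt{\Lambda/|I|},
\]
and that $\sum\omega^2\le C_0n$ over each agent's first half. Put $\kappa=3s_A\sqrt{\nu C_b}/\phi_0$.
\begin{lemma}\label{lem:geom}
$\P(\G)\ge1-1/T$. On $\G$, each of these matrices $H=H_I$ satisfies, for all $\theta$,
\begin{align}
\norm\theta_1-\norm{\theta^*}_1&\ge\tfrac12\norm\Delta_1-\kappa\sqrt{s_0}\norm\Delta_H,\label{eq:g1}\\
\norm\Delta_2+\norm\Delta_\Sigma&\le C\big(\norm\Delta_H+\norm\Delta_1/\sqrt{s_0}\big).\label{eq:g2}
\end{align}
\end{lemma}

\item \textbf{Stability of Grid Steps:}
We measure the error by $\mathcal E(\theta)=\norm\Delta_H^2+\lambda\norm\Delta_1$.
\begin{lemma}\label{lem:step}
On $\G$, consider the loss of one of these sample sets, with $h\ge c_0u\sqrt{\Lambda/|I|}$.
\textup{(a)} Any sequence of steps from $\theta_0\in h\mathbb Z^d$ whose estimates satisfy $|\gamma-g_j|\le h$ keeps $\mathcal E\le\frac92\mathcal E(\theta_0)+4\kappa^2s_0\lambda^2$.
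\textup{(b)} The local solver returns a point with $\mathcal E\le4\kappa^2s_0\lambda^2$.
\end{lemma}

\item \textbf{Progress in a Stage:}
Let $\bar\varepsilon_m$ be the mean rounding error of the first $m$ agents at a visit, whether or not they are polled. We analyze an \emph{ideal run}, which differs from the real one in two ways. It ignores the allowances. Also, at any visit with $\max_m\sqrt m|\bar\varepsilon_m|>C_0u\sqrt\Lambda$, the server uses the unrounded averages, and we reset all $\bar\varepsilon_m$ to $0$.

Let $\mathcal E_r$ be $\mathcal E$ for the pooled second halves and $\lambda=\lambda_r$. Stage $r$ \emph{starts well} if $\G$ holds and $\mathcal E_r\le160\kappa^2s_0\lambda_r^2$ at its start. It \emph{ends well} if $\mathcal E_r\le40\kappa^2s_0\lambda_r^2$ at its end. On $\G$, a stage that ends well makes the next one start well.
\begin{lemma}\label{lem:progress}
In the ideal run, the probability that stage $r$ starts well and does not end well is at most $C2^{-5r}$.
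\end{lemma}

\item \textbf{Communication in a Stage:}
The allowance of a stage rarely binds.
\begin{lemma}\label{lem:cost}
In the ideal run, the probability that stage $r$ starts well and exceeds \eqref{eq:allow} is at most $C(r+1)2^{-3r/2}$.
\end{lemma}
\end{itemize}
A first failure at stage $r$ inflates the final error by $O(20^r)$ in the case of Lemma~\ref{lem:progress}, and by $O(2^r)$ in the case of Lemma~\ref{lem:cost}. Both are summable against these probabilities. Appendix~\ref{app:upper} completes the proof.
\end{proof}

For the converse, let $K=2$, let the arms be $(X,-X)$ with $X$ uniform on $\{\pm1\}^d$, and let the noise be $\mathcal N(0,\sigma^2)$. The assumptions then hold with $s_A=\phi_0=\nu=C_b=\alpha=1$.

\begin{theorem}\label{thm:lower}
In this model, let $d\ge1024s_0$ and $T\ge\log(dN)$. For every protocol with budget $B\ge0$ and every agent $i$, there is an $s_0$-sparse $\theta^*$ with $\norm{\theta^*}_\infty\le\sigma\sqrt{\log(d)/T}$ such that
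\[
R_i(T)\ge\frac\sigma{C_1}\sqrt{s_0T}\,\min\Big\{\sqrt{\log(d/s_0)},\ \sqrt{\log(d/s_0)/N}+\mu_B\Big\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Together, the two theorems give the minimax rate.

\begin{corollary}\label{cor:minimax}
Fix $\epsilon\in(0,1)$, $K_0\ge2$, $\phi_0,\alpha\in(0,1]$ and $\nu,C_b\ge1$. Consider all instances with at most $K_0$ arms that satisfy the assumptions with these constants, $s_A=1$ and $s_1=\sigma$. Suppose that $d$ is large enough and
\[
s_0\le d^{1-\epsilon},\qquad NT\le d^{1/\epsilon},\qquad T\ge Ns_0^3\Lambda^3 .
\]
If $B\ge Cs_0w^4\Lambda$ or $NB\le d^{1-\epsilon}$, then the minimax per-agent regret with budget $B$ is $\Theta(\sigma\rho\sqrt{s_0T})$.
\end{corollary}
\begin{proof}
Here $\Lambda'\asymp\Lambda\asymp\log(d/s_0)$. The condition on $T$ places the hard instances in the class and lets the second term of Theorem~\ref{thm:upper} absorb the first. If $NB\le d^{1-\epsilon}$, then $\rho\asymp\sqrt\Lambda$ by \eqref{eq:regimes}, and we run NVL with budget $0$.
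\end{proof}

In this range, a total of $d^{1-\epsilon}$ bits is no better than silence, up to a constant. If $N\ge\log^2d$, the pooled rate $\sigma\sqrt{s_0T\log(d)/N}$ is attained exactly when $B=\Omega(d/\log d)$. Between these extremes, $NB=d$ gives $\mu_B\asymp\log\log N/\sqrt{\log N}$ for large $N$. Spreading a fixed number of bits over more agents therefore helps, as observed for normal means in \cite{AKN}, and \eqref{eq:regimes} gives the exact order of the gain.

\begin{remark}\label{rem:betamin}
The bound \eqref{eq:old} has no $\log d$ in its leading term, and it cannot hold under Assumptions~\ref{a1}--\ref{a5} alone. For $s_0=\sigma=1$, fixed $N$ and $T=\lceil\log^2d\rceil$ it is $O(\log d\log\log d)$, whereas Theorem~\ref{thm:lower} gives $\Omega(\log^{3/2}d)$. The proof of Lemma~1 in \cite{BCM} assumes that $\theta_{\min}=\min_{j\in S}|\theta_j^*|$ exceeds a multiple of the Lasso penalty. With such a condition, thresholding and averaging as in \cite{Ariu,FN} already give the full gain from cooperation. We record this for comparison and prove it in Appendix~\ref{app:strong}.
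\end{remark}

\begin{theorem}\label{thm:strong}
Let Assumptions~\ref{a1}--\ref{a5} hold and $B\ge Cs_0\Lambda'\log T$. There is a protocol with budget $B$, which uses neither $s_0$ nor $\theta_{\min}$, such that every agent satisfies
\[
R_i(T)\le Cs_1\Big(s_0^2+\frac{\sigma^2s_0}{\theta_{\min}^2}\Big)\Lambda+C\sigma\sqrt{\frac{s_0T\log K}N}.
\]
\end{theorem}

\subsection{Decentralized Peer-to-Peer Framework}
\begin{corollary}
On a connected graph of diameter $\mathsf D\ge1$, Theorems~\ref{thm:upper} and~\ref{thm:strong} hold with $B/(C_1\mathsf Dw^2)$ in place of $B$ in their hypotheses and in $\rho$. Theorem~\ref{thm:lower} holds unchanged.
\end{corollary}
\begin{proof}
The upper bounds follow by relaying. The proof of Theorem~\ref{thm:lower} allows every agent to see every bit.
\end{proof}

\section{Conclusion}
We determined the minimax regret of cooperative sparse linear bandits as a function of the communication budget, up to constant factors, in the range of Corollary~\ref{cor:minimax}. Exchanging supports is enough when every coefficient can be detected locally. Otherwise, the full gain from many agents takes nearly $d$ bits per agent.

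Our results are theoretical, and several questions remain. The additive term in Theorem~\ref{thm:upper} does not decrease with $N$, and we do not claim that the dependence on $K$ or on the graph is optimal. Budgets with $d^{1-\epsilon}/N<B<Cs_0w^4\Lambda$ are not settled. Finally, NVL uses a known horizon and many sequential messages per exchange, and its budget limits the average load of the agents rather than the largest.

\appendix
\section{Proof of Lemmas}\label{app:lemmas}
The constants are chosen in the following order: $C_0$, then $c_0$ in terms of absolute constants only, and then the constants in $n_0$ and in the condition on $B$.

\subsection{Proof of Lemma \ref{lem:geom}}
Within an epoch the played contexts are independent and bounded, and the terms $x_j\omega$ are $1$-sub-Gaussian martingale differences. The Hoeffding and Azuma inequalities and a union bound give the first two conditions of $\G$. The third follows from the conditional bound $\E e^{\omega^2/4}\le\sqrt2$ and $n\ge\Lambda$.

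Next we use the argument of \cite{Oh}. A greedy agent has $\Gamma=\E[A_{(K)}A_{(K)}^\top]$. Negating the contexts reverses their order, so Assumption~\ref{a3} gives $\E[A_{(1)}A_{(1)}^\top]\preceq\nu\Gamma$. By Assumption~\ref{a4},
\[
K\Sigma\preceq\big(1+(K-2)C_b\big)(1+\nu)\Gamma\preceq2K\nu C_b\Gamma .
\]
Hence, on $\G$,
\begin{equation}\label{eq:transfer}
\norm\Delta_\Sigma^2\le2\nu C_b\big(\norm\Delta_H^2+C_0u\sqrt\Lambda\,\norm\Delta_1^2\big),
\end{equation}
and $n\ge n_0$ makes $s_0u\sqrt\Lambda$ as small as we wish.

The triangle inequality gives
\[
\norm\theta_1-\norm{\theta^*}_1-\tfrac12\norm\Delta_1\ge\tfrac12\norm{\Delta_{S^c}}_1-\tfrac32\norm{\Delta_S}_1 .
\]
If $\norm{\Delta_{S^c}}_1>3\norm{\Delta_S}_1$, this proves \eqref{eq:g1}. Otherwise $\norm\Delta_1\le4\norm{\Delta_S}_1$. Assumption~\ref{a2} and \eqref{eq:transfer} then give $\norm{\Delta_S}_1^2\le4\nu C_bs_A^2s_0\norm\Delta_H^2/\phi_0^2$, and \eqref{eq:g1} follows again.

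The bound on $\norm\Delta_\Sigma$ in \eqref{eq:g2} follows from \eqref{eq:transfer}. Let $m=\lfloor4\nu C_bs_0/\phi_0^2\rfloor$. If $m=0$, then $s_0\le C$ and $\norm\Delta_2\le\norm\Delta_1$ suffices. Otherwise $m\ge cs_0$. Let $V_1,\dots,V_m$ be independent, each equal to $\norm{\Delta_{S^c}}_1\operatorname{sign}(\Delta_j)\mathbf e_j$ with probability proportional to $|\Delta_j|$ for $j\notin S$ (and zero if $\Delta_{S^c}=0$). The vector $\tilde\Delta=\Delta_S+\frac1m\sum_lV_l$ has mean $\Delta$ and is covered by Assumption~\ref{a5}. Therefore
\[
\alpha s_A^{-2}\norm\Delta_2^2\le\E\norm{\tilde\Delta}_\Sigma^2\le\norm\Delta_\Sigma^2+\norm\Delta_1^2/m ,
\]
which completes \eqref{eq:g2}.\qed

\subsection{Proof of Lemma \ref{lem:step}}
Since $H_{jj}\le1$ and $|\gamma-g_j|\le h$, a step lowers $F$ by at least the maximum of \eqref{eq:step}. Round any real $q$ without bias to a neighboring grid point. This preserves the means of $q$, $|q|$ and $|\theta_j+q|$, and raises the mean of $q^2$ by at most $h|q|$. The step therefore lowers $F$ by at least
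\[
P_j=\sup_{q\in\mathbb R}\big\{g_jq-3h|q|-q^2/2-\lambda(|\theta_j+q|-|\theta_j|)\big\}\ge0 .
\]
Write $v_j=v_j(g_j)$. Taking $q=\pm h$ shows that
\begin{equation}\label{eq:gain}
v_j\ge4h\quad\Longrightarrow\quad P_j\ge h^2/2 .
\end{equation}
In particular, the local solver terminates on every input.

Let $\Phi=F(\theta)-F(\theta^*)$ and $\delta_j=-g_j\Delta_j+\lambda(|\theta_j|-|\theta_j^*|)$. Convexity, and the choice $q=-\beta\Delta_j$ with $\beta\in[0,1]$, give
\begin{equation}\label{eq:convex}
\Phi\le\sum_j\delta_j,\qquad\delta_j\le v_j|\Delta_j|,\qquad P_j\ge\beta(\delta_j-3h|\Delta_j|)-\beta^2\Delta_j^2/2 .
\end{equation}
We have $\Phi=\frac12\norm\Delta_H^2-\ip{\xi_I}\Delta+\lambda(\norm\theta_1-\norm{\theta^*}_1)$ and $\norm{\xi_I}_\infty\le\lambda/8=11h$. Using \eqref{eq:g1} and $\kappa\lambda\sqrt{s_0}\norm\Delta_H\le\frac14\norm\Delta_H^2+\kappa^2s_0\lambda^2$, we obtain
\begin{equation}\label{eq:sandwich}
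\tfrac14\mathcal E+11h\norm\Delta_1-\kappa^2s_0\lambda^2\le\Phi\le\tfrac98\mathcal E .
\end{equation}
Part (a) follows because $\Phi$ never increases. When the local solver stops, \eqref{eq:convex} gives $\Phi\le4h\norm\Delta_1$, which proves (b).\qed

\subsection{Estimates Within a Stage}\label{app:stage}
Consider a stage of the ideal run that starts well. From now on $F,g,v_j,\Phi$ refer to the pooled second halves, and $\xi_I$ refers to second halves. Note that $h=c_0uz2^{r/8}$.

The estimate used in a step differs from $g_j$ by $|\bar\varepsilon_N|\le C_0uz\le h$. This holds in every stage of the ideal run, so on $\G$ Lemma~\ref{lem:step}(a) always applies. Throughout our stage, therefore,
\begin{equation}\label{eq:basin}
\mathcal E_r\le724\kappa^2s_0\lambda^2,\quad|\Phi|\le Cs_0\lambda^2,\quad\norm\Delta_1\le Cs_0h,\quad\norm\Delta_2\le C\sqrt{s_0}\lambda,\quad\norm\theta_0\le Cs_0 .
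\end{equation}
The last bound holds because $\theta\in h\mathbb Z^d$. Since $n\ge n_0$, we have $\norm\Delta_1\le1$, and $u\sqrt\Lambda\norm\Delta_1/h$ is as small as we wish.

\paragraph{Verification.}
All agents played the same estimate, so all $\Gamma_I$ equal one matrix $\Gamma$. Put $b=-\Gamma\Delta$ and $e_l=|\xi_{[m_l],j}|+|\bar\varepsilon_{m_l}|$. The negative gradient for the set $I$ is $\xi_I-H_I\Delta$. Hence
\begin{equation}\label{eq:ver}
|\hat g_l-b_j|\le e_l+\frac h{100\sqrt{m_l}},\qquad|g_j-b_j|\le h,\qquad|g_{ij}-b_j|\le|\xi_{\{i\},j}|+h .
\end{equation}
Every level in use has $m_l\ge2^{l-1}m_0$. The thresholds at levels $l-1$ and $l$ differ by more than $2^{-l/4}h/6$, and $v_j(\cdot)$ is $1$-Lipschitz. So a rejection at level $l\ge1$ implies
\begin{equation}\label{eq:disagree}
e_{l-1}+e_l\ge2^{-l/4}h/12 .
\end{equation}

If $\theta_j\ne0$, then $e_l\le2C_0u\sqrt{\Lambda/m_l}\le2^{-l/2}h/50$. Such a visit can be rejected only at level $0$, and it is accepted whenever $v_j\ge8h$.

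Henceforth $m_l$ and $e_l$ refer to the schedule for $\theta_j=0$, which has $a/(3z^2)\le m_0\le2a/z^2$. These variables are defined at every visit, whatever the iterate and whether or not $\G$ holds. Conditionally on $j$ and all first halves, the Azuma and Hoeffding inequalities give
\begin{equation}\label{eq:tails}
\P(e_l>xu)\le4e^{-m_lx^2/8},\qquad\P(Z>xu)\le C_1e^{-m_0x^2/C_1},\quad\text{where }Z=\max_le_l .
\end{equation}

\paragraph{Nomination.}
Let $\varphi(\zeta)=\log\max\{\frac12,1+\zeta\}$. Then $|\varphi'(\zeta)-1|\le2|\zeta|$ almost everywhere. Apply this to each factor of $W_{ij}^\pm$. The quantity $\log W_{ij}^\pm(\theta)-\log W_{ij}^\pm(\theta^*)$ differs from $\mp\eta u\sum x_j\ip x\Delta$ by at most
\[
2\eta^2u^2\norm\Delta_1\Big(\sum|\omega|+n\norm\Delta_1\Big)\le C_1\eta^2\norm\Delta_1 .
\]
Since $\eta\le\sqrt\Lambda$ and $un=1/u$, the bounds in $\G$ yield
\begin{equation}\label{eq:lin}
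\Big|\frac u\eta\log\frac{W_{ij}^\pm(\theta)}{W_{ij}^\pm(\theta^*)}\mp b_j\Big|\le C_1u\sqrt\Lambda\norm\Delta_1\le h .
\end{equation}

For all real $\zeta$ we have $1+\zeta\le e^{\varphi(\zeta)}\le1+\zeta+8\zeta^4$ and $e^{2\varphi(\zeta)}\le1+2\zeta+2\zeta^2$. At $\theta^*$, the variables $\zeta=\pm\eta ux_j\omega$ are martingale differences. Also $\eta^4/n\le a$: if $z\ge w$ then $\eta^4\le z^2\Lambda\le z^2n$, and otherwise $\eta^4\le w^4\le n$. Thus, without conditioning on $\G$,
\begin{equation}\label{eq:moments}
1\le\E W_{ij}^\pm(\theta^*)\le e^{C_1a},\qquad\E W_{ij}^\pm(\theta^*)^2\le e^{2\eta^2}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:progress}}
Let $\bar W_j^\pm=\frac1N\sum_iW_{ij}^\pm(\theta^*)$. Put $Y_j=0$ for $j\notin S$, and
\[
Y_j=\max_l|\xi_{[m_l],j}|+\mathbf 1\{zw\ge1\}\,\frac u\eta\max_\pm\big(\log\bar W_j^\pm\big)_-\qquad\text{for }j\in S .
\]
The vector $Y$ depends on the samples but not on the iterate.

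\paragraph{The vector $Y$ is small.}
We claim that $\E[Y_j^{40}\mathbf 1_\G]\le(C_1uz)^{40}$. For the first summand this follows from \eqref{eq:tails}. For the second, Jensen's inequality and $\varphi(\zeta)\ge\zeta-\zeta^2$ show that on $\G$
\[
\eta^{-1}\big(\log\bar W_j^\pm\big)_-\le C_0\sqrt{\Lambda/N}+C_0\eta\le C_1(z+w).
\]
This suffices if $z\ge w$. Suppose that $1/w\le z<w$, so that $w/4\le\eta\le w/2$. The agents' samples are independent, so \eqref{eq:moments} and Chebyshev's inequality give
\[
\P(\bar W_j^\pm<\tfrac12)\le4e^{2\eta^2}/N\le4e^{1-w^2/2}.
\]
Outside this event, $\eta^{-1}(\log\bar W_j^\pm)_-\le4/w\le4z$. Inside it, and on $\G$, the same quantity is at most $C_1w^2z$. Since $w^{80}e^{-w^2/2}$ is bounded, the claim follows. By the inequalities of Jensen and Markov, for any fixed $c$,
\begin{equation}\label{eq:Y}
\P\big(\G,\ \norm Y_2>c\sqrt{s_0}\lambda\big)\le C(uz/\lambda)^{40}\le C2^{-5r}.
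\end{equation}

\paragraph{Large violations are accepted.}
Condition on the samples and the earlier visits. Let $\mathcal J=\{j:\Delta_j\ne0,\ v_j\ge11h+Y_j\}$. We show that a visit to $j\in\mathcal J$ is accepted with probability at least $1/4$. For $\theta_j\ne0$ this was shown in Appendix~\ref{app:stage}.

If $\theta_j=0$, then $j\in S$ and $|b_j|\ge\lambda+v_j-h$. When nomination is required, \eqref{eq:lin} gives
\[
\sum_i\pi_i\ge\min_\pm\bar W_j^\pm\,e^{\eta(v_j-11h)/u}\ge1,
\]
so someone nominates with probability at least $1-1/e$. Independently, $\max_l|\bar\varepsilon_{m_l}|\le h$ with probability at least $1/2$, by Hoeffding's inequality and $m_0h^2/u^2\ge c_0^2/3$. In that case \eqref{eq:ver} gives $v_j(\hat g_l)\ge6h$ at every level, and the visit is accepted.

\paragraph{Descent.}
By \eqref{eq:convex} and \eqref{eq:sandwich},
\[
\sum_{j\in\mathcal J}(\delta_j-3h|\Delta_j|)\ge\Phi-11h\norm\Delta_1-\norm Y_2\norm\Delta_2\ge\tfrac14\mathcal E_r-\kappa^2s_0\lambda^2-\norm Y_2\norm\Delta_2 .
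\]
Suppose that $\norm Y_2\le c\sqrt{s_0}\lambda$ with $c$ small. As long as $\mathcal E_r>8\kappa^2s_0\lambda^2$, the right side is at least $\kappa^2s_0\lambda^2/2$ by \eqref{eq:basin}. A small constant $\beta$ in \eqref{eq:convex} then gives $\sum_{j\in\mathcal J}P_j\ge cs_0\lambda^2$. Each visit thus lowers $\Phi$ by at least $cs_0\lambda^2/d$ in conditional expectation.

The total decrease is at most $Cs_0\lambda^2$. By Markov's inequality, from any state of the stage the level $\mathcal E_r\le8\kappa^2s_0\lambda^2$ is reached within $Cd$ visits with probability at least $1/2$. It is missed during the whole stage with probability at most $2\exp(-c2^{r/8})\le C2^{-5r}$. Once it is reached, the stage ends well by Lemma~\ref{lem:step}(a). Together with \eqref{eq:Y}, this proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:cost}}
All counts below are multiplied by the indicator that the stage starts well. By \eqref{eq:basin} and $\G$, every message has $O(\Lambda)$ bits. We divide the traffic into three parts.

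\paragraph{Accepted visits.}
An accepted visit has $v_j\ge4h$. By \eqref{eq:gain} and \eqref{eq:basin}, there are at most $Cs_0$ of them. We also charge here the start of the stage and every announcement that is superseded by an update, points to an accepted visit, or points to the end of the stage. Each agent makes at most $Cs_0$ such announcements. This part costs at most $CNs_0\Lambda\le NB/(320w^4)$ bits.

\paragraph{Rejected visits with $\theta_j\ne0$.}
Their expected number is at most $Cs_0D/d$. Each involves $\lceil\Lambda/z^2\rceil\le2N2^{-7r/4}$ agents. Their expected cost is at most $CNs_0\Lambda2^{-13r/8}$, so it exceeds $NB/(320w^4)$ with probability at most $C2^{-13r/8}$.

\paragraph{Rejected visits with $\theta_j=0$.}
We show that their expected cost is at most $CD(r+1)/\Psi(z)$. We use $1/\Psi(z)=z^{-2}e^{1-a}$ throughout.

Fix a visit, and draw its rounding errors before its nominations. If verification would reject, then \eqref{eq:ver} gives $|b_j|\le\lambda+7h+Z$. By \eqref{eq:lin},
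\[
\sum_i\pi_i\le(\bar W_j^++\bar W_j^-)\,e^{\eta(Z-h)/u}.
\]
Suppose that $zw\ge1$, so that $a/8\le\eta z\le a/4$. Then $\eta h/u\ge c_0a/8$. Given $j$ and the first halves, \eqref{eq:tails} gives $\E e^{\eta Z/u}\le C_1e^{C_1\eta^2/m_0}\le C_1e^{C_1a}$. The variables $\bar W_j^\pm$ depend only on the first halves. By \eqref{eq:moments}, for $c_0$ large,
\begin{equation}\label{eq:noms}
\E\big[\text{number of nominations}\cdot\mathbf 1\{\text{rejected}\}\big]\le Ce^{-8a}.
\end{equation}

Let $p_l$ be the probability that the visit has $\theta_j=0$ and is rejected at level $l$. Then
\begin{equation}\label{eq:pl}
p_l\le\bar p_l:=C\exp(-8a2^{l/2}),\qquad\sum_lm_l\sqrt{\bar p_l}\le Caz^{-2}e^{-4a}.
\end{equation}
For $l=0$, the bound on $p_l$ follows from \eqref{eq:noms} if $zw\ge1$, and from $a\le3$ otherwise. For $l\ge1$ it follows from \eqref{eq:disagree}, \eqref{eq:tails} and $m_0h^2/u^2\ge c_0^2a/3$. We now count the three kinds of message.

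\emph{Reports.} On rejection, $|g_{ij}|\le2\lambda+Z+|\xi_{\{i\},j}|$. A report therefore has at most
\[
C\big(\log(3+2\lambda/u)+Z/u+|\xi_{\{i\},j}|/u\big)
\]
bits, and this variable has $L^2$ norm at most $C(r+1)a$. By the Cauchy--Schwarz inequality and \eqref{eq:pl}, the reports cost at most $CD(r+1)a^2z^{-2}e^{-4a}$ in expectation.

\emph{Polls.} The gaps sent to one agent sum to at most $D$. Since $\log(2+q)\le2\sqrt q$ for $q\ge1$, any $M$ of them cost at most $C\sqrt{MD}$. For an agent first polled at level $l$, the number $M$ of polls in this part has $\E M\le D\sum_{l'\ge l}\bar p_{l'}\le CD\bar p_l$. By Jensen's inequality and \eqref{eq:pl}, the polls cost at most $CDaz^{-2}e^{-4a}$ in expectation.

\emph{Announcements.} The remaining announcements of an agent correspond to disjoint intervals, so their distances sum to at most $D$. Use $\log(1+q)\le\log(1/p)+pq$ with $p=e^{-8a}/N$, and apply \eqref{eq:noms}. Including prompts, the expected cost is at most $CDe^{-8a}(w^2+a)\le CDa^2z^{-2}e^{-8a}$.

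Each of the three bounds is at most $CD(r+1)/\Psi(z)$. In an epoch that is not silent, $\rho\ge\mu_B$. Since $\Psi(z)/z^2$ increases, $\Psi(z)\ge2^{7r/4+k/2}d/(NB)$. The expected cost of this part is thus at most $CNB(r+1)2^{-13r/8-k/2}$. It exceeds $NB2^{-(k+r)/8}/160$ with probability at most $C(r+1)2^{-3r/2}$. The limits used for the three parts add up to \eqref{eq:allow}.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
The budget was checked in Section~\ref{sec:alg}. Put $\norm\Delta_*=\norm\Delta_\Sigma+\norm\Delta_1/\sqrt{s_0}$. Greedy play for $\theta$ has expected regret per round at most
\begin{equation}\label{eq:greedy}
2\,\E\max_{k\le K}|\ip{A_k}\Delta|\le2\min\{\sqrt K\norm\Delta_\Sigma,\norm\Delta_1\}\le2\sqrt{\min\{K,s_0\}}\,\norm\Delta_* .
\end{equation}
By \eqref{eq:g2}, a bound $\mathcal E\le Ms_0\lambda^2$ with $M\ge1$ implies $\norm\Delta_*\le CM\sqrt{s_0}\lambda$.

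Fix an epoch $k$ with $n\ge n_0$. Let $\G'$ be the event that $\G$ holds and the ideal run never resets its rounding errors. There are at most $C_1dN$ visits, so Hoeffding's inequality gives $\P(\G')\ge1-2/T$. On $\G'$, the real run follows the ideal one until an allowance is exhausted. We claim that the estimate adopted by any agent satisfies
\begin{equation}\label{eq:est}
\E\big[\norm\Delta_*\mathbf 1_{\G'}\big]\le C\rho_k\sqrt{s_0/n}.
\end{equation}

For a silent epoch this follows from Lemma~\ref{lem:step}(b), since $\rho_k\ge\sqrt\Lambda$. Otherwise, the same lemma shows that on $\G$ the pilot has at most $Cs_0$ nonzero entries. Each takes $O(\Lambda')$ bits, so the pilot fits its allowance. Replacing the Gram matrix of agent 1 by the pooled one changes $\norm\Delta_H^2$ by at most $2C_0u\sqrt\Lambda\norm\Delta_1^2\le\lambda_R\norm\Delta_1$. Hence $\mathcal E_R\le8\kappa^2s_0\lambda_R^2$. This proves \eqref{eq:est} if $R=0$. If $R\ge1$, it shows that stage $R-1$ starts well.

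If every stage ends well and respects its allowance, then $\norm\Delta_*\le C\sqrt{s_0}\lambda_0$. Otherwise, let $r$ be the first stage in order of execution that does not. This stage starts well, and there are two cases.
\begin{itemize}
\item It exceeds its allowance. The real run stops inside it, and \eqref{eq:basin} gives $\norm\Delta_*\le C2^r\sqrt{s_0}\lambda_0$.
\item It respects its allowance but does not end well. Apply Lemma~\ref{lem:step}(a) to each later stage, using $\mathcal E_{r'-1}\le\mathcal E_{r'}$. All later iterates have $\mathcal E_0\le C5^rs_0\lambda_r^2=C20^rs_0\lambda_0^2$, so $\norm\Delta_*\le C20^r\sqrt{s_0}\lambda_0$.
\end{itemize}
Lemmas~\ref{lem:progress} and~\ref{lem:cost} now give
\[
\E\big[\norm\Delta_*\mathbf 1_{\G'}\big]\le C\sqrt{s_0}\lambda_0\Big(1+\sum_{r\ge0}(r+1)2^{-r/2}+\sum_{r\ge0}(20/32)^r\Big),
\]
which is \eqref{eq:est}.

Return to the original units, where one round costs at most $2s_As_1$. The rounds played before an epoch with $n\ge n_0$ has ended cost at most $Cs_1n_0$. The complements of the events $\G'$ cost at most $Cs_1$ in total. The estimate from epoch $k$ is used for at most $4n$ rounds, and $n\le2^{-k}T$. By \eqref{eq:greedy} and \eqref{eq:est}, the remaining regret is at most
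\[
C\sigma\sqrt{\min\{K,s_0\}s_0}\,\sum_{k\ge0}2^{k/4}\rho\sqrt{2^{-k}T}\le C\sigma\rho\sqrt{\min\{K,s_0\}s_0T}.
\]
This proves the theorem.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first bound how much a message can reveal about a likelihood ratio.

\begin{lemma}\label{lem:sdpi}
Let $X$ be uniform on $\{\pm1\}^m$, let $\norm\beta_2\le\mu$, and put $L=e^{\ip\beta X}/\prod_t\cosh\beta_t$. Then $\E L^2\le e^{\mu^2}$, and every random variable $\Pi$ satisfies
\[
\E\big(\E[L\mid\Pi]-1\big)^2\le8\mu^2e^{16\mu(\mu+w)}I(X;\Pi)+2e^{-12\mu^2-16w^2}.
\]
\end{lemma}
\begin{proof}
We have $\E L=1$ and $\E L^2=\prod_t(1+\tanh^2\beta_t)\le e^{\mu^2}$. Let $U=\ip\beta X$, $b=8\mu(\mu+w)$, $L_1=\min\{L,e^b\}$ and $L_2=L-L_1$. The variable $L_1$ is an $e^b$-Lipschitz function of $U$. Symmetrization with an independent copy $U'$ gives, for all real $v$,
\[
\E e^{v(L_1-\E L_1)}\le\E\cosh\big(ve^b(U-U')\big)\le e^{v^2e^{2b}\mu^2}.
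\]
Apply the Donsker--Varadhan inequality $\E_Qf\le\mathrm{KL}(Q\|P)+\log\E_Pe^f$ to the law of $X$ given $\Pi$, optimize over $v$, and average. This yields $\operatorname{Var}\E[L_1\mid\Pi]\le4e^{2b}\mu^2I(X;\Pi)$. Since $L\le e^U$,
\[
\E L_2^2\le\big(\E e^{4U}\,\P(U>b)\big)^{1/2}\le e^{4\mu^2-b^2/(4\mu^2)}\le e^{-12\mu^2-16w^2}.
\]
Combine the two bounds using $(x+y)^2\le2x^2+2y^2$.
\end{proof}

\paragraph{Reduction to one coordinate.}
Assume $\sigma=1$. We prove $R_i(T)\ge\mu\sqrt{s_0T}/C_1$ for each of
\[
\text{(a)}\quad\mu=\sqrt{\log(d/s_0)/N},\qquad\qquad\text{(b)}\quad\mu=\min\Big\{\frac{\mu_B}{1000},\sqrt{\tfrac12\log(d/s_0)}\Big\}.
\]
The larger of the two gives the theorem. Put $\delta=\mu/(4\sqrt T)\le1/4$. Draw a uniform set $S'$ of size $s_0-1$, and a uniform index $j$ among the other $d'\ge d/2$ indices. Let $S=S'\cup\{j\}$ and $\theta^*=\delta\mathbf 1_S$. We bound the regret averaged over this prior, so we may fix all the randomness of the protocol.

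Multiplying a reward by the sign of the chosen arm gives $y=\ip X{\theta^*}+\omega$ with standard Gaussian $\omega$. We may therefore regard the samples $(X,y)$ as drawn in advance.

Fix a round. Below, ``samples'' means those of earlier rounds, and $\Pi$ is the string of all bits sent so far. Agent $i$ plays $\varsigma(X)X$ on the fresh context, where the sign function $\varsigma$ is determined by $\Pi$ and its own samples. Let $f=\E_X[\varsigma(X)X]$. By Bessel's inequality, $\norm f_2\le1$. Given $S$ and the samples, $j$ is uniform in $S$. So the expected reward is $\delta s_0\E f_j$, and
\begin{equation}\label{eq:fj}
\E f_j^2\le1/s_0 .
\end{equation}
The best arm earns $\E|V|\ge(\E V^2)^{3/2}(\E V^4)^{-1/2}\ge\delta\sqrt{s_0/3}$, where $V=\ip X{\theta^*}$. Since $1/\sqrt3>1/2$, it suffices to prove in every round that
\begin{equation}\label{eq:goal}
\E f_j\le\frac1{2\sqrt{s_0}}.
\end{equation}

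\paragraph{Case (a).}
Fix $S'$, and take the parameter $\delta\mathbf 1_{S'}$ as reference. The likelihood ratio of all samples under $\delta\mathbf 1_S$ has second moment at most $e^{NT\delta^2}=(d/s_0)^{1/16}$. Apply the Cauchy--Schwarz inequality, average over $j$, and use $\norm f_2\le1$. This gives $\E f_j\le(d/s_0)^{1/32}\sqrt{2/d}$, and \eqref{eq:goal} follows from $d\ge1024s_0$.

\paragraph{Case (b).}
Let $\mathcal C$ consist of $S'$, the context entries in the columns $S'$, and all residuals $y-\delta\ip X{\mathbf 1_{S'}}=\delta X_j+\omega$. Given $S'$, the law of $\mathcal C$ does not depend on $j$. So $j$ remains uniform outside $S'$ given $\mathcal C$.

Let $\beta^m$ be $\delta$ times the residual vector of agent $m$, and let $\mathcal H$ be the event that $\norm{\beta^m}_2\le\mu$ for all $m$. It holds if each agent's noise vector has norm at most $3\sqrt T$. By Gaussian concentration, $\P(\mathcal H^c)\le Ne^{-2T}\le d^{-2}$.

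Fix a value of $\mathcal C$ in $\mathcal H$. The samples of agent $m$ are now determined by its remaining columns $X^m=(X^m_l)_{l\notin S'}$. Let $P_0$ make all these columns independent and uniform, and let $P_j$ be their law given $j$. By Bayes' rule,
\[
\frac{dP_j}{dP_0}=\prod_mL_{mj},\qquad L_{mj}=\frac{e^{\ip{\beta^m}{X_j^m}}}{\prod_t\cosh\beta_t^m}.
\]
The inputs that produce a given transcript form a product set across agents. Hence $X^1,\dots,X^N$ remain independent under $P_0$ given $\Pi$. Put $\ell_{mj}=\E_0[L_{mj}\mid\Pi]$. Two facts follow. First, the likelihood ratio of $(\Pi,X^i)$ is $L_{ij}\prod_{m\ne i}\ell_{mj}$. Second, for $m\ne m'$,
\[
\E_0(\ell_{mj}-1)(\ell_{m'j}-1)=\E_0(L_{mj}-1)(L_{m'j}-1)=0 .
\]

Let $\chi_j=\sum_m\E_0(\ell_{mj}-1)^2$. The columns are independent under $P_0$, so $\sum_{m,j}I_0(X_j^m;\Pi)$ is at most the entropy of $\Pi$, which is at most $NB$. Also $\mu^2e^{17\mu^2+16\mu w}\le10^{-6}\Psi(1000\mu)$, and $NB\,\Psi(1000\mu)\le d$. Lemma~\ref{lem:sdpi} therefore gives
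\begin{equation}\label{eq:chi}
\frac1{d'}\sum_{j\notin S'}e^{\mu^2}\chi_j\le16\cdot10^{-6}+2e^{-16}\le200^{-2}.
\end{equation}

For any nonnegative numbers $\ell_m$,
\[
\Big(1-\prod_m\ell_m\Big)_+\le\Big|\sum_m(\ell_m-1)\Big|+2\Big(\sum_m(\ell_m-1)^2\Big)^{1/2}.
\]
This is trivial if the sum of squares exceeds $1/4$. Otherwise it follows from $1-x\le-\log x$ and $\log\ell_m\ge(\ell_m-1)-(\ell_m-1)^2$. By the orthogonality above, $(1-\prod_{m\ne i}\ell_{mj})_+$ has $L^2(P_0)$ norm at most $3\sqrt{\chi_j}$.

Now restrict all measures to $(\Pi,X^i)$, which determines $f$. Let $Q_j$ have density $L_{ij}$ with respect to $P_0$. By the Cauchy--Schwarz inequality,
\[
\mathrm{TV}(P_j,Q_j)=\E_0\Big[L_{ij}\Big(1-\prod_{m\ne i}\ell_{mj}\Big)_+\Big]\le3\big(e^{\mu^2}\chi_j\big)^{1/2}.
\]
By \eqref{eq:chi}, the average of this over $j$ is at most $3/200$. In the same way,
\[
\frac1{d'}\sum_{j\notin S'}\E_{Q_j}|f_j|\le\frac{e^{\mu^2/2}}{\sqrt{d'}}\le(d/s_0)^{1/4}\sqrt{2/d}\le\frac1{4\sqrt{s_0}}.
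\]

Write $P_j=\min\{P_j,Q_j\}+(P_j-Q_j)_+$ and average over $j$ and $\mathcal C$. The first part contributes at most $1/(4\sqrt{s_0})$ to $\E f_j$. The second part, together with $\mathcal H^c$, is a submeasure of the true law with mass at most $3/200+d^{-2}\le1/16$. By \eqref{eq:fj} and the Cauchy--Schwarz inequality, it also contributes at most $1/(4\sqrt{s_0})$. This proves \eqref{eq:goal}.\qed

\section{Proof of Theorem \ref{thm:strong}}\label{app:strong}
Use the epochs, the greedy play and the units of Section~\ref{sec:alg}. After each epoch, agent 1 runs the local solver on its first half with $h=c_0u\sqrt\Lambda$, and the set $\hat S=\{j:|\theta_j|>9s_A^2\lambda\}$ is broadcast. Each agent computes the least squares estimate on $\hat S$ from its second half. The server averages these estimates and broadcasts the result. All transmitted numbers are rounded to multiples of $1/(dNT)$. An exchange that would exceed $NB/\log_2T$ bits is abandoned, and the agents then adopt $0$. The protocol thus has budget $B$.

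Let $n\ge C(s_0^2+\sigma^2s_0/\theta_{\min}^2)\Lambda$, with $\theta_{\min}$ in the original units. The proofs of Lemmas~\ref{lem:geom} and~\ref{lem:step} use only $n\ge Cs_0^2\Lambda$. The first-half conditions of $\G$ therefore give $\norm\Delta_1\le4\kappa^2s_0\lambda$ and $\norm\Delta_2\le C\sqrt{s_0}\lambda$ for the solution of agent 1. Hence $S\subseteq\hat S$ and $|\hat S\setminus S|\le4\nu C_bs_0/\phi_0^2$.

By Assumption~\ref{a5} and \eqref{eq:transfer}, the Gram matrix conditions of $\G$ imply that each agent's second-half Gram matrix, restricted to $\hat S$, is at least $cI$. On $\G$, the exchange takes at most $CNs_0\Lambda'$ bits and is completed.

Condition on the first halves and on the contexts played in the second halves, and assume that they satisfy their conditions in $\G$. Play within an epoch does not depend on the noise of that epoch. The second-half noises thus remain $1$-sub-Gaussian martingale differences. Let $\bar\theta$ be the unrounded average. For each $A\in[-1,1]^d$, the variable $\ip A{\bar\theta-\theta^*}$ is centered and sub-Gaussian with variance proxy at most $C|\hat S|/(Nn)\le Cs_0/(Nn)$. So
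\[
\E\max_{k\le K}|\ip{A_k}{\bar\theta-\theta^*}|\le C\sqrt{s_0\log(K)/(Nn)},
\]
and rounding adds at most $2/(NT)$. The regret per round is at most twice this quantity, as in \eqref{eq:greedy}. Sum over the epochs, and treat the early epochs and the complements of $\G$ as in Appendix~\ref{app:upper}. This proves the theorem.\qed

\end{document}
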